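# EXACT FIXED WIDTH CONFIDENCE INTERVALS FOR THE MEAN: THE ATTAINABLE SAMPLE SIZES, WITH AND WITHOUT A PARAMETRIC MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm draws i.i.d. samples and must return an interval of width $\varepsilon$ that contains the mean with probability at least $1-\delta$, for every distribution in a model. For fixed $\delta$, we determine which functions can be its expected sample size, up to an additive error that vanishes as $\varepsilon\to0$. We do this for every single parameter exponential family on a compact range of means, and for the model of all distributions on $[0,1]$. In both cases the criterion is the positivity of an explicit quadratic form along exponential families. Dropping the assumption that the family is known costs exactly $(1+z^2)(\kappa+2-\gamma^2)/4$ samples. Here $z$ is the normal quantile, $\gamma$ the skewness and $\kappa$ the excess kurtosis.

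## 1 INTRODUCTION AND LITERATURE REVIEW

Deep, Bassamboo, Juneja, and Zeevi (2022) study fixed width confidence intervals (CIs) whose coverage is guaranteed at the given width $\varepsilon$. For a known exponential family, they find the leading term of the optimal sample size as $\delta\to0$, and they show that the optimal CI is in general asymmetric. In their experiments, both their algorithm and that of Hickernell et al. (2013) take at least six times as many samples as the rule of Chow and Robbins (1965), which has no such guarantee. This leaves three questions.

a) At a fixed confidence level, which expected sample sizes are compatible with guaranteed coverage?

b) How many samples is knowledge of the family worth?

c) How many samples are lost by centering the CI at the sample mean?

We address them to within $o(1)$ samples. Let $z$ be the upper $\delta/2$ normal quantile. The benchmark is $4z^2\sigma^2/\varepsilon^2$, the sample size for normal data with known variance. Define

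$$R_0=\frac{1+z^2}{4}\,\kappa+\frac{6-7z^2}{36}\,\gamma^2,\qquad \Pi=\frac{1+z^2}{4}\,(\kappa+2-\gamma^2).\tag{1}$$

For (a), a known family allows an excess $R$ over the benchmark if and only if the operator $-4\,d^2/ds^2+R-R_0$ is nonnegative, where $s$ is Fisher arc length. For (b), requiring nonparametric coverage replaces $R_0$ by $R_0+\Pi$ and changes nothing else. This cost is paid even by an algorithm tuned to one particular family. Moreover, for bounded random variables the restrictions coming from exponential families are the only ones. For (c), we give an explicit additional term in the lower bound.

**Earlier work.** Stein and Wald (1947) solved the normal problem with known variance. For normal data with unknown variance, Simons (1968) obtained guaranteed coverage with bounded excess. Woodroofe (1977, 1986) gave second order expansions and a lower bound for that problem, and its constant $(1+z^2)/2$ is the case $\gamma=\kappa=0$ of $\Pi$. Asparouhov (2000) gave lower bounds for Bernoulli data. Mukhopadhyay and Datta (1996) bounded the coverage to second order at a fixed general distribution, which does not give a guarantee over a model.

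For bounded data, Dagum et al. (2000) and Narayanan et al. (2024) attain the optimal sample size up to constant factors. The fixed sample intervals of Austern and Mackey (2022), Ming et al. (2026) and Martinez-Taboada and Ramdas (2026) are valid and match the normal width to first order. Deep, Bassamboo, and Juneja (2025) and Poiani, Bernasconi, and Celli (2025) extend the first order theory for $\delta\to0$. To our knowledge, even bounded excess was not known to be possible with guaranteed coverage over all distributions on $[0,1]$.

Several of our tools are borrowed. The Bayesian route to a second order lower bound follows Woodroofe, and the three stage design follows Hall (1981). We use the argument behind the sequential information inequality of Wolfowitz (1947). Differential inequalities of our type appear in second order point estimation (Levit 1980; Ghosh and Sinha 1981).

Section 2 states the problem and Section 3 the lower bounds. Section 4 gives the algorithm and the characterization. Section 5 evaluates the formulas in an example, and Section 6 concludes. Proofs are in Section 7, and Section 8 defines the auxiliary parts of the algorithm.

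## 2 PROBLEM DESCRIPTION

Fix $\delta\in(0,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(1-\delta/2)$ and $r=\varepsilon/2$. Let $X,X_1,X_2,\dots$ be i.i.d. with distribution $P$, mean $\mu$ and variance $\sigma^2$. When $\sigma>0$, put

$$Y=\frac{X-\mu}{\sigma},\qquad \gamma=\mathbb E Y^3,\qquad \kappa=\mathbb EY^4-3,\qquad n_\varepsilon(P)=\frac{z^2\sigma^2}{r^2}.$$

Note that $\kappa+2-\gamma^2=\mathbb E(Y^2-1-\gamma Y)^2$, so $\Pi\ge0$.

**Definition 1** An algorithm consists of an almost surely finite stopping time $\tau$ and an interval of width $\varepsilon$ determined at time $\tau$. It may use independent randomization. It has *$(\varepsilon,\delta)$-coverage* on a model if the interval contains $\mu$ with probability at least $1-\delta$ for every $P$ in the model. Its *excess* is $e_\varepsilon(P)=\mathbb E_P\tau-n_\varepsilon(P)$.

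We consider three models.

- $\mathscr P=\{P_\mu:\mu\in I\}$ is part of a nondegenerate exponential family $dP\propto e^{\theta x}d\nu$, with $\theta$ in an open interval. Here $I$ is a compact interval of means, of positive length. The variance function is $V(\mu)$.
- $\mathscr B$ consists of all distributions on $[0,1]$.
- $\mathscr M$ consists of all distributions of finite variance that satisfy, for a known $M$,
$$\mathbb E\exp\Big(\frac{|X-\mu|}{M(1+\sigma)}\Big)\le2.\tag{2}$$

For $M$ large enough, $\mathscr M$ contains both $\mathscr P$ and $\mathscr B$.

Each nondegenerate $P\in\mathscr M$ lies on the exponential family $dP^\theta\propto e^{\theta x}dP$. Arc length along it is $ds=\sigma\,d\theta=d\mu/\sigma$, and a dot denotes $d/ds$. Differentiating cumulants gives

$$\dot\sigma=\tfrac12\sigma\gamma,\qquad \dot\gamma=\kappa-\tfrac32\gamma^2,\qquad V'=\sigma\gamma,\qquad V''=\kappa-\gamma^2.\tag{3}$$

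Call $P$ *non-arithmetic* if $X-\mu$ is not supported on $h\mathbb Z$ for any $h>0$. All but countably many members of $\mathscr P$ are non-arithmetic. Indeed, an arithmetic member has two atoms $x_1,x_2$, shared by the whole family, and $(\mu-x_1)/(x_2-x_1)$ must be rational. For example, Bernoulli and Poisson distributions with irrational means are non-arithmetic.

**Definition 2** A function $R$ on a set of nondegenerate distributions is *attainable* in a model if there are algorithms with $(\varepsilon,\delta)$-coverage on that model, one for each $\varepsilon$, such that:

1. $\limsup_{\varepsilon\to0}\sup_{P\in\mathscr C}e_\varepsilon(P)<\infty$ for every weakly compact subset $\mathscr C$ of the set, and
2. $\limsup_{\varepsilon\to0}e_\varepsilon(P)\le R(P)$ for every non-arithmetic $P$ in the set.

## 3 LOWER BOUND

A *weight* is a function $\psi=\chi^6$, where $\chi\ge0$ is smooth on $\mathbb R$ and supported in $I$. The following bounds need no stability assumption on the algorithms.

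**Theorem 1 (Known family)** For any algorithms with $(\varepsilon,\delta)$-coverage on $\mathscr P$ and any weight $\psi$,

$$\liminf_{\varepsilon\to0}\int_I(e_\varepsilon-R_0)\,\psi^2\,ds\ \ge\ -4\int_I\dot\psi^2\,ds.\tag{4}$$

**Remark.** Let $d(x,\mu)=\int_x^\mu (t-x)\,dt/V(t)$ be the KL divergence. As in Deep et al. (2022), let $\mu^L$ solve $d(\mu,\mu^L)=d(\mu,\mu^L+\varepsilon)$. Taylor expansion gives

$$n_\varepsilon+R_0=\frac{z^2}{2d(\mu,\mu^L)}+\frac\kappa4+\frac{\gamma^2}6+o(1).$$

So their complexity term reappears at fixed $\delta$, with $z^2/2$ in place of $\log(1/\delta)$.

Next we require coverage slightly outside the family.

**Assumption 1** For every bounded measurable $g$ and all sufficiently small $|\eta|$, the model contains those members $P_{\mu,\eta}$ of the family $dP\propto e^{\theta x+\eta g(x)}d\nu$ that have mean $\mu\in I$.

This holds for $\mathscr B$ whenever $\mathscr P\subset\mathscr B$. By Hölder's inequality, it holds for $\mathscr M$ whenever $\mathscr P$ satisfies (2) with $M/2$ in place of $M$.

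**Theorem 2 (Unknown family)** For any algorithms with $(\varepsilon,\delta)$-coverage on a model satisfying Assumption 1, and any weight $\psi$,

$$\liminf_{\varepsilon\to0}\int_I(e_\varepsilon-R_0-\Pi)\,\psi^2\,ds\ \ge\ -4\int_I\dot\psi^2\,ds.\tag{5}$$

The integral in (5) is over the single family $\mathscr P$. The extra term arises because coverage on neighboring families forces $\tau$ to respond to the sample variance, and the resulting fluctuations of $\tau$ waste samples.

Define

$$\beta=\gamma\Big(\frac12+\frac{z^2}3\Big).$$

**Corollary 3** If the CI is centered at the sample mean, the right sides of (4) and (5) can be raised to $\int_I(\beta^2-2\dot\beta)\psi^2\,ds$.

## 4 PROPOSED SECOND ORDER OPTIMAL ALGORITHM P2

The algorithm takes a *tuning function* $b(P)=f(\mathbb EX,\dots,\mathbb EX^p)$, with $f$ smooth and compactly supported. The default is $b=0$. There are two versions.

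| Model | Variance estimate $\hat\sigma^2$ | $q$ | Target excess $R_b$ |
|---|---|---|---|
| $\mathscr P$ | $V(\text{sample mean})$ | $(\kappa-\gamma^2)/2$ | $R_0+b^2+2\dot b$ |
| $\mathscr M$ | variance of the empirical distribution | $-1$ | $R_0+\Pi+b^2+2\dot b$ |

In the first version, $V$ is extended from a neighborhood of $I$ to a smooth compactly supported function, and $M$ is chosen so that $\mathscr P\subset\mathscr M$.

Put $T=\log(1/\varepsilon)$ and $k=\lceil\varepsilon^{-1/2}\rceil$. Section 8 defines a smoothing variable $Z$, a bandwidth $\Omega$, and a safe algorithm **S** with error probability at most $\delta/2$. If $\varepsilon$ exceeds a threshold $\varepsilon_0$, **P2** simply runs **S**. Otherwise it has three stages.

**Stage 1.** Draw a pilot of $k$ samples. A tilde marks a quantity computed from the pilot's empirical distribution, for example $\tilde n=z^2\tilde\sigma^2/r^2$. If $\tilde\sigma\notin[1/T,T]$ or $\tilde\kappa>T$, switch to **S**.

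**Stage 2.** Draw $m=\lceil(1-T^{-3})\tilde n\rceil$ more samples, and compute $\hat\sigma^2$ from these alone. Set

$$\hat n=\frac{z^2\hat\sigma^2}{r^2}+\tilde R_b-\tilde q+\frac{\mathbb EZ^2}{\Omega^2\tilde\sigma^2}+\frac1T.\tag{6}$$

If $|\hat n-\tilde n|>\tilde n/(2T^3)$, switch to **S**.

**Stage 3.** Let $N$ equal $\lfloor\hat n\rfloor-k$ plus a Poisson variable of mean $k+\hat n-\lfloor\hat n\rfloor$. Continue to $N$ samples in total. Report the interval of width $\varepsilon$ centered at

$$\frac1N\Big(\sum_{i=1}^NX_i+\tilde\sigma(\tilde\beta+\tilde b)+\frac Z\Omega\Big).$$

**Theorem 4 (Coverage of P2)** There is $\varepsilon_0>0$, depending only on the model, $\delta$ and $b$, such that **P2** has $(\varepsilon,\delta)$-coverage on its model for every $\varepsilon>0$.

**Theorem 5 (Sample size of P2)** Uniformly over members of the model with $\sigma$ in a compact subset of $(0,\infty)$,

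$$e_\varepsilon(P)=R_b(P)+J_\varepsilon(P)+o(1).$$

The term $J_\varepsilon\ge0$ does not depend on $b$ and is bounded on such sets. It tends to $0$ at every non-arithmetic $P$.

Together with Section 3, these theorems give our main result. For a continuous function $W$ on $\mathscr P$, write $W\succeq0$ if

$$\int_I\big(4\dot\psi^2+W\psi^2\big)\,ds\ge0\tag{7}$$

for every Lipschitz $\psi$ that vanishes at the ends of $I$.

**Theorem 6 (The attainable sample sizes)**

**a)** A continuous $R$ on $\mathscr P$ is attainable in $\mathscr P$ if and only if $R-R_0\succeq0$.

**b)** Suppose $\mathscr M$ satisfies Assumption 1. A continuous $R$ on $\mathscr P$ is attainable in $\mathscr M$ if and only if $R-R_0-\Pi\succeq0$.

**c)** A weakly continuous $R$ on the nondegenerate distributions on $[0,1]$ is attainable in $\mathscr B$ if and only if $R-R_0-\Pi\succeq0$ on every exponential family $\mathscr P\subset\mathscr B$.

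**Remark.** If $I$ has arc length $\ell$, then a constant $-c$ satisfies (7) exactly when $c\le4\pi^2/\ell^2$. The tilts of the uniform distribution have infinite length. Hence the default algorithm attains $R_0+\Pi$ in $\mathscr B$, and no positive constant can be subtracted from this function.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates our formulas in the example of Deep et al. (2022): exponential data with mean 1 and $\varepsilon=0.1$. Here $\gamma=2$, $\kappa=6$ and $\dot\beta=0$. The last two columns are the mean sample sizes they report for their algorithm **P1** and for the algorithm **H1** of Hickernell et al. (2013). Our columns are asymptotic expressions, not simulations of **P2**.

Table 1: Benchmark sample size and second order terms.

| $\delta$ | $n_\varepsilon$ | $R_0$ | Unknown family, $\Pi$ | Symmetry, $\beta^2$ | **P1** | **H1** |
|---|---|---|---|---|---|---|
| .05 | 1536.6 | 4.9 | 4.8 | 12.7 | 16,000 | 11,000 |
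| .03 | 1883.7 | 5.6 | 5.7 | 17.1 | 17,000 | 16,000 |
| .01 | 2654.0 | 7.0 | 7.6 | 29.4 | 19,100 | 32,900 |
| .005 | 3151.8 | 7.9 | 8.9 | 39.1 | 20,300 | 52,000 |

At 95% confidence, knowing that the data are exponential is asymptotically worth about five samples. Centering at the sample mean loses more than that.

## 6 CONCLUSION

Guaranteed coverage costs a bounded number of samples, even without a parametric model, and Theorem 6 describes all the possible costs. Exponential families turn out to govern the problem for general bounded random variables.

The results have limits. Coverage holds at every $\varepsilon$, but optimality is asymptotic with $\delta$ fixed. We have not computed $\varepsilon_0$, and the value our proof would give is too small for practice. At arithmetic distributions we show only that the excess is bounded.

## 7 PROOFS

### Proof of Theorem 1

*Step 1: A Lagrangian.* Write $n(\mu)=n_\varepsilon(P_\mu)$. Scale $\psi$ so that $\lambda=\sigma\psi^2$ is a probability density in $\mu$. Let $\mathbb Q$ be the joint law of $\mu\sim\lambda$ and the data. For any random variable $f$ bounded below,

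$$\frac{z^2}{r^2}\,\mathbb E_{\mathbb Q}f=\int\mathbb E_\mu[n(\mu)f]\,\psi^2ds.\tag{8}$$

Put

$$H(u)=2\Phi(-z\sqrt u),\qquad G(u)=u-1+\frac{H(u)-\delta}{z\varphi(z)}.$$

The function $G$ is strictly convex on $[0,\infty)$, with $G(1)=G'(1)=0$ and $G''(1)=(1+z^2)/2$.

Let $m_\pm=\lceil c_\pm/r^2\rceil$, with constants $c_-$ small and $c_+$ large. Put $\tau'=\min(\tau,m_+)$ and $t=\max(\tau',m_-)$. Let $\bar X$ be the mean of $X_1,\dots,X_t$, and let $\mathscr F_t$ be the information at time $t$. Define

$$\Lambda=\frac{\tau'}{n(\mu)}-1+\frac{\mathbf 1\{\text{the CI misses }\mu\}-\delta}{z\varphi(z)}.$$

By coverage and (8),

$$\int(\mathbb E_\mu\tau'-n)\psi^2ds\ \ge\ \frac{z^2}{r^2}\,\mathbb E_{\mathbb Q}\Lambda.\tag{9}$$

Let $\mathscr G=\{\chi(\bar X)\ge r^{1/4}\}$. By Chernoff's bound, $|\bar X-\mu|\le r^{1/2}$ except with probability smaller than any power of $r$. Since $\lambda\le C\chi^{12}$, it follows that $\mathbb Q(\mathscr G^c)=O(r^3)$. As $\Lambda$ is bounded below, $\mathscr G^c$ contributes at least $-o(1)$ to the right side of (9).

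*Step 2: The posterior on $\mathscr G$.* In this step, coefficients are evaluated at $\bar X$. Put

$$h=t^{-1/2},\quad u=\frac{t}{n(\bar X)},\quad w=z\sqrt u,\quad q=\frac{V''}2,\quad \ell_1=\sigma(\log\lambda)',\quad \ell_2=\sigma^2(\log\lambda)''.$$

The variable $u$ stays in a compact subset of $(0,\infty)$, and the $j$th derivative of $\log\lambda$ is $O(\chi^{-j})$.

Whatever the stopping rule, the posterior density of $\mu$ is proportional to $\lambda(\mu)e^{-td(\bar X,\mu)}$. Let $y=(\mu-\bar X)/(h\sigma)$. By (3),

$$V(\mu)/V(\bar X)=1+h\gamma y+h^2qy^2+O(h^3|y|^3).$$

We expand the posterior on $|y|\le\log(1/r)$. The remaining mass is smaller than any power of $r$, because $td(\bar X,\mu)\ge cy^2$ and $\lambda(\bar X)\ge cr^3$. Since $h^3\chi^{-3}=O(r^{9/4})$, the posterior density of $y$ is

$$\varphi(y)\Big[1+hp_1(y)+h^2\Big(p_2(y)-\int p_2\varphi\Big)\Big]$$

up to an $L^1$ error $o(r^2)$, uniformly on $\mathscr G$. Here

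$$p_1=\tfrac13\gamma y^3+\ell_1y,\qquad p_2=\tfrac12p_1^2+\tfrac12\ell_2y^2-\tfrac14(\gamma^2-q)y^4.$$

Integrating $V(\bar X)/V(\mu)$ against this density gives

$$\mathbb E_{\mathbb Q}[\,t/n(\mu)\mid\mathscr F_t]=u\,\{1-h^2(\gamma\ell_1+q)\}+o(r^2).\tag{10}$$

In the variable $y$, a CI is an interval $[x-w,x+w]$. Its posterior mass is $f_0(x)+hf_1(x)+h^2f_2(x)+o(r^2)$, where the $f_j$ are the integrals of the three terms above. Each $f_j$ and its derivatives are $O(\chi^{-j})$. The unique maximum of $f_0$ is $f_0(0)=1-H(u)$, and

$$f_0''(0)=-2w\varphi(w),\qquad f_1(0)=0,\qquad f_1'(0)=2\varphi(w)p_1(w).$$

So the largest possible mass is

$$1-H(u)+h^2\big\{f_2(0)+\varphi(w)p_1(w)^2/w\big\}+o(r^2).\tag{11}$$

Over $[-w,w]$, the integrals of $y^2-1$, $y^4-3$ and $y^6-15$ against $\varphi$ equal $-2w\varphi(w)$ times $1$, $w^2+3$ and $w^4+5w^2+15$, respectively. With $\alpha=\gamma^2/18+q/2$, the term in braces in (11) is therefore

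$$-w\varphi(w)\{(w^2+3)\alpha+2\gamma\ell_1+\ell_2\}.$$

Combining (10) and (11), on $\mathscr G\cap\{\tau=t\}$ we get

$$\mathbb E_{\mathbb Q}[\Lambda\mid\mathscr F_t]\ \ge\ \Gamma+K(u,\bar X)/t-o(r^2),\tag{12}$$

where $\Gamma=G(u)$ and

$$K=-u(\gamma\ell_1+q)+\frac{w\varphi(w)}{z\varphi(z)}\{(w^2+3)\alpha+2\gamma\ell_1+\ell_2\}=O(\chi^{-2}).$$

If $\tau>m_+$, then $\Lambda\ge1$ when $c_+$ is large. If $\tau<m_-$, then (11) bounds the left side of (12) below by $G(u)-u-o(1)$, which exceeds $G(0)/2$ when $c_-$ is small. Since $K/t=o(1)$, (12) holds on all of $\mathscr G$ if we define $\Gamma$ to be a small positive constant on $\{\tau\ne t\}$.

*Step 3: Averaging.* On $\mathscr G\cap\{|\bar X-\mu|\le r^{1/2}\}$ we have $r^{-2}|K|/t\le C\chi(\mu)^{-2}$, which is $\lambda$-integrable. Hence

$$\int(\mathbb E_\mu\tau'-n)\psi^2ds\ \ge\ \frac{z^2}{r^2}\mathbb E_{\mathbb Q}[\Gamma;\mathscr G]-O(1)\ \ge\ -O(1).\tag{13}$$

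To prove (4), we may restrict to a sequence $\varepsilon\to0$ along which $\int e_\varepsilon\psi^2ds$ is bounded above. Then $\mathbb E_{\mathbb Q}[\Gamma;\mathscr G]=O(r^2)$. So $\mathbb Q(\tau=t)\to1$, and $u\to1$ in probability. Dominated convergence gives

$$\int e_\varepsilon\psi^2ds\ \ge\ \int K(1,\mu)\psi^2ds+\frac{z^2}{r^2}\mathbb E_{\mathbb Q}[\Gamma;\mathscr G]-o(1).\tag{14}$$

Put $b_\psi=2\dot\psi/\psi$. By (3), $\ell_1=b_\psi+\gamma/2$ and $\ell_2=\dot\ell_1-\gamma\ell_1/2$. Also $R_0=(z^2+3)\alpha-q+\gamma^2/4$. Therefore

$$K(1,\mu)=R_0+\dot b_\psi+\tfrac12(\dot\gamma+\gamma b_\psi).$$

Against $\psi^2ds$, the last term integrates to $0$ and $\dot b_\psi$ integrates to $-4\int\dot\psi^2ds$. Since $\Gamma\ge0$, (4) follows. ∎

### Proof of Theorem 2

Keep the notation and the sequence from the previous proof. If the family is supported on two points, then $\Pi=0$, so assume otherwise. By (14), it suffices to show

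$$\liminf\ \frac{z^2}{r^2}\mathbb E_{\mathbb Q}[\Gamma;\mathscr G]\ \ge\ \int\Pi\psi^2ds.\tag{15}$$

*Step 1: $\Gamma$ measures the fluctuation of $\tau$.* From now on, $n$, $\gamma$ and $Y_i$ refer to the true $\mu$. Put

$$\Xi=\tau'-n-\gamma\sum_{i\le\tau'}Y_i.$$

On $\mathscr G$ we have $r^4(\tau'-n(\bar X))^2\le C\Gamma$. Together with Doob's inequality and $\mathbb Q(\mathscr G^c)=O(r^3)$, this gives $\mathbb E_{\mathbb Q}\Xi^2=O(r^{-2})$. It also shows that the event

$$\mathscr A=\mathscr G\cap\{\tau=t,\ |u-1|\le r^{3/4},\ |\bar X-\mu|\le r^{3/4}\}$$

has probability tending to $1$. On $\mathscr A$, expanding $V$ gives $t-n(\bar X)=\Xi+O(r^{-1/2})$. Expanding $G$ at $1$ and using (8),

$$\frac{z^2}{r^2}\mathbb E_{\mathbb Q}[\Gamma;\mathscr G]\ \ge\ \frac{1+z^2}4\int\mathbb E_\mu[\Xi^2/n;\mathscr A]\,\psi^2ds-o(1).\tag{16}$$

*Step 2: Coverage nearby forces fluctuation.* Write $\psi^2=\sum_j\psi_j^2$ as a finite sum, where $\psi_j=(\chi\rho_j)^6$ and the $\rho_j\ge0$ are smooth with $\sum_j\rho_j^{12}=1$ on $I$. By (13), each $\int(\mathbb E_\mu\tau'-n)\psi_j^2ds$ is bounded below. Their sum is bounded above, so each is $O(1)$.

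Fix $j$ and a bounded $g$, and take $\eta=r^{3/2}$. Let $g^\perp$ be the residual of $g$ after projection on $\{1,Y\}$ in $L^2(P_\mu)$. Put $a_g=\mathbb E_\mu[Y^2g^\perp]$ and $i_g=\mathbb E_\mu(g^\perp)^2$. Uniformly in $\mu\in I$,

$$\frac{dP_{\mu,\eta}}{dP_\mu}=1+\eta g^\perp+O(\eta^2)\ \text{ in }L^4(P_\mu),\qquad n_\varepsilon(P_{\mu,\eta})=n\{1+\eta a_g+O(\eta^2)\}.$$

The constants in (13) depend only on the weight, on Chernoff's bound, and on bounds for $V$, $1/V$ and the derivatives of $V$. These are uniform for small $\eta$. So (13) applies to the perturbed family, with the same $m_\pm$ and the same averaging measure $\psi_j^2ds$. It yields

$$\int(\mathbb E_{\mu,\eta}\tau'-\mathbb E_\mu\tau')\psi_j^2ds\ \ge\ \eta\int na_g\psi_j^2ds-O(1).\tag{17}$$

Let $L_i$ be the likelihood ratio of $P_{\mu,\eta}$ to $P_\mu$ after $i$ samples. Both distributions have mean $\mu$. By Wald's identity, the difference in (17) equals $\mathbb E_\mu[\Xi(L_{\tau'}-1)]$.

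Burkholder's inequality gives $\|\max_{i\le m_+}|L_i-1|\|_4=O(\eta/r)=o(1)$. By Hölder's inequality, $\mathscr A^c$ therefore contributes $o(\eta r^{-2})$ to (17). By orthogonality of martingale increments,

$$\mathbb E_\mu(L_{\tau'}-1)^2=\mathbb E_\mu(L_1-1)^2\ \mathbb E_\mu\sum_{i<\tau'}L_i^2=\eta^2\{i_g\,\mathbb E_\mu\tau'+o(r^{-2})\}.$$

Now $\tau'/n\to1$ boundedly in $\mathbb Q$-probability, and $\eta r^{-2}\to\infty$. Applying the Cauchy–Schwarz inequality on $\mathscr A$ in (17) gives

$$\liminf\int\mathbb E_\mu[\Xi^2/n;\mathscr A]\psi_j^2ds\ \ge\ \frac{\big(\int Va_g\psi_j^2ds\big)_+^2}{\int V^2i_g\psi_j^2ds}.\tag{18}$$

At any given mean, taking $g$ to be a high truncation of $Y^2$ makes $a_g>0$ and brings $a_g^2/i_g$ arbitrarily close to $\kappa+2-\gamma^2$. Fix $c>0$. By continuity and compactness, we can choose the partition fine enough, with one $g$ for each $j$, that the right side of (18) is at least $\int(\kappa+2-\gamma^2-c)\psi_j^2ds$. Sum over $j$, use (16), and let $c\to0$. This proves (15). ∎

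### Proof of Corollary 3

On $\{\tau=t\}$ the center is now $x=0$, so the term $\varphi(w)p_1(w)^2/w$ is absent from (11). This increases $K(1,\mu)$ by $(p_1(z)/z)^2=(\beta+b_\psi)^2$. The rest of both proofs is unchanged. Integration by parts gives

$$\int\{(\beta+b_\psi)^2-b_\psi^2\}\psi^2ds=\int(\beta^2-2\dot\beta)\psi^2ds.\qquad∎$$

### Proof of Theorem 4

We write $\tilde O(x)$ for a quantity bounded by $CT^Cx$. A quantity is *negligible* if it is smaller than every power of $\varepsilon$. All constants depend only on the model, $\delta$ and $b$.

*Step 1: The pilot.* By (2), $(X-\mu)/(1+\sigma)$ has uniformly exponential tails. Truncate it at $T^2$ and apply Hoeffding's inequality. Outside an event of negligible probability, its empirical moments of any fixed order, based on $l\le\varepsilon^{-3}$ samples, are within $\tilde O(l^{-1/2})$ of the true moments.

Hence, unless

$$1/(2T)\le\sigma\le2T\quad\text{and}\quad\kappa\le2T,\tag{19}$$

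Stage 1 is passed with negligible probability. In that case **S** ensures coverage for small $\varepsilon$. So assume (19).

Call the pilot *good* if two conditions hold:

- The moment estimates above hold up to order $\max(4,p+1)$.
- The function $\tilde C$ of Section 8 is within $\tilde O(k^{-1/2})$ of $1-\mathbb E\cos\omega(X-\mu)$ for all $\omega\in[0,T]$.

By Hoeffding's inequality on a grid of values of $\omega$, the pilot is good outside an event of negligible probability.

In Steps 2 and 3 we condition on a good pilot that passes Stage 1. Put

$$n=n_\varepsilon(P),\quad h=n^{-1/2},\quad B=\sigma(\beta+b),\quad D=\sum_{i\le k}Y_i+\frac{\tilde B}\sigma,\quad j=\frac{\mathbb EZ^2}{\Omega^2\sigma^2}.$$

Then $D=\tilde O(\sqrt k)$, $n/m=1+O(T^{-3})$ and $n\ge m+k$. By (25) below, $j=\tilde O(1)$. Let $\mathscr H$ be the event that Stage 2 is passed. Its complement has negligible probability. On $\mathscr H$, the third stage has at least $n/(3T^3)$ samples in addition to its Poisson part.

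*Step 2: Fourier inversion.* Let $\phi$ be the characteristic function of $Y$, and let $S$ be the sum of the $Y_i$ from Stage 2. The Stage 3 interval covers $\mu$ exactly when

$$\Big|D+\sum_{k<i\le N}Y_i+\frac{Z}{\Omega\sigma}\Big|\le zhN.$$

The probability of this event together with $\mathscr H$ is

$$\frac1{2\pi i}\int(F_+-F_-)\frac{d\xi}\xi,\qquad F_\pm=\mathbb Ee^{i\xi Z/(\Omega\sigma)}\;e^{i\xi D}\;\mathbb E\big[\mathbf 1_{\mathscr H}\,e^{i\xi S}\phi(\xi)^{N-m-k}e^{\pm i\xi zhN}\big].\tag{20}$$

The following ranges of $\xi$ can be discarded.

- If $|\xi|\ge\Omega\sigma$, the first factor of $F_\pm$ vanishes.
- If $k^{-1/5}\le|\xi|\le\Omega\sigma$, the definition of $\Omega$ gives $1-\operatorname{Re}\phi(\xi)\ge k^{-1/2}$. Averaging over the Poisson variable produces a factor of modulus at most $\exp\{-k(1-\operatorname{Re}(\phi(\xi)e^{\pm i\xi zh}))\}$, which is negligible.
- If $T^3h\le|\xi|\le k^{-1/5}$, then $|\phi(\xi)|\le e^{-\xi^2/4}$. So $|F_\pm|\le e^{-T^3/12}$, which is negligible.
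- The range $|\xi|\le h^5$ contributes $O(h^4)$, since $|F_+-F_-|=O(|\xi|/h)$.

On the remaining range, $\int d\xi/|\xi|=\tilde O(1)$. It therefore suffices to approximate $F_\pm$ uniformly there.

*Step 3: Expansion.* Write $i\xi=hy$, so that $|y|\le T^3$. Put $U=\gamma Y$ in the version for $\mathscr P$, and $U=Y^2-1$ in the version for $\mathscr M$. Let $v=\mathbb EU^2$, and let bars denote Stage 2 averages. In both versions,

$$\frac{\hat\sigma^2}{\sigma^2}=1+\bar U+q\bar Y^2+O(|\bar Y|^3),\qquad \mathbb E[UY]=\gamma,\qquad \tfrac12\mathbb E[UY^2]+q=\tfrac12\kappa.$$

Define $N$ by the Stage 3 formula also outside $\mathscr H$, and put

$$\Delta=\frac{N-n}n,\qquad c=\hat n-\frac{z^2\hat\sigma^2}{r^2}+\frac{qn}m,\qquad v'=\frac{vn}m.$$

By (6), $c$ is determined by the pilot. Since $|q|+v=O(T)$,

$$c=R_b+j+1/T+O(T^{-2}),\qquad v'=v+O(T^{-2}).\tag{21}$$

By independence, $\mathbb E[e^{hyS}\bar U]=\phi^{m-1}\mathbb E[Ue^{hyY}]$. The terms $\bar Y^2$ and $\bar U^2$ are handled in the same way, by separating their diagonal and off-diagonal parts. Also, $N-\hat n$ has conditional mean $0$ and conditional variance at most $k+1$. Hence $\mathbb E|\Delta|^3=\tilde O(h^3)$ and

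$$\begin{aligned}\mathbb E[e^{hyS}\Delta]&=\phi^m\{h\gamma y+h^2(\tfrac12\kappa y^2+c)\}+\tilde O(h^3),\\ \mathbb E[e^{hyS}\Delta^2]&=\phi^mh^2(\gamma^2y^2+v')+\tilde O(h^3).\end{aligned}\tag{22}$$

With $a=y^2/2\pm zy$, the cumulant expansion is

$$n\log\phi\pm zy=a+\tfrac16h\gamma y^3+\tfrac1{24}h^2\kappa y^4+\tilde O(h^3).$$

Expand the expectation in (20) to second order in $\Delta$. The remainder is $\tilde O(h^3)$, because $|\phi|\le1$ and both $n$ and $N$ are at least $m+k$ on $\mathscr H$. Then remove $\mathbf 1_{\mathscr H}$, use (22), and expand the other factors. The largest error comes from $(hD)^3$ and is $\tilde O(\varepsilon^{9/4})$. We obtain

$$F_\pm=e^a\{1+hA_1+h^2(A_2+\tfrac12A_1^2)\}+\tilde O(\varepsilon^{9/4}),$$

where $A_1=Dy+\gamma Q$ with $Q=y^3/6+ya$, and

$$A_2=\tfrac12(j-k)y^2+\kappa\big(\tfrac1{24}y^4+\tfrac12y^2a\big)+\tfrac16\gamma^2y^4+ca+\tfrac12v'a^2.$$

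We may integrate this approximation over the whole line, within the same error. The leading term gives $1-\delta$. The terms of order $h$ cancel under $y\mapsto-y$. At order $h^2$ the two signs contribute equally, and a monomial $y^l$ in the plus expression contributes $2\varphi^{(l-1)}(z)$ in total.

Write this contribution as $z\varphi(z)\langle y^l\rangle$ and extend the bracket linearly. Then

$$\langle a\rangle=1,\quad\langle y^2\rangle=-2,\quad\langle y^4\rangle=6-2z^2,\quad\langle y^2a\rangle=1+z^2,\quad\langle a^2\rangle=-\tfrac12(1+z^2),$$

$$\langle yQ\rangle=2+\tfrac23z^2,\qquad\langle Q^2\rangle=-\tfrac29z^4-\tfrac{10}9z^2-\tfrac{16}3.$$

Complete the square in $D$ and use (21). The conditional coverage is at least

$$1-\delta+\frac{z\varphi(z)}n\Big\{\Psi+\frac1T-O(T^{-2})\Big\},\tag{23}$$

where

$$\Psi=R_b+k-\big(D-\beta-\tfrac12\gamma\big)^2+\frac{5z^2+9}{12}\kappa-\frac{1+z^2}4v-\frac{2z^2+6}9\gamma^2.$$

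*Step 4: Averaging over the pilot.* On every good pilot, $\Psi=\tilde O(k)$. If a good pilot fails Stage 1, the conditional coverage is at least $1-\delta/2$, which exceeds (23). So the bound (23) holds for all good pilots.

The functional $B$ is a smooth function of finitely many moments. On good pilots, Taylor's formula gives

$$\tilde B=B+\frac1k\sum_{i\le k}\iota(Y_i)+\tilde O(1/k),$$

where $\iota$ is a polynomial of mean zero with coefficients $\tilde O(1)$. The score for arc length is $Y$, so $\mathbb E[Y\iota(Y)]=\dot B$. Up to an error $\tilde O(k^{-1/2})$, it follows from (3) that

$$\begin{aligned}\mathbb E\big[(D-\beta-\tfrac12\gamma)^2;\text{good}\big]-k&=(b-\tfrac12\gamma)^2+2\dot B/\sigma\\&=b^2+2\dot b+\tfrac14\gamma^2+(1+\tfrac23z^2)(\kappa-\gamma^2).\end{aligned}$$

Substituting this and comparing with (1),

$$\mathbb E[\Psi;\text{good}]=R_b-R_0-b^2-2\dot b-\frac{1+z^2}4(v-\gamma^2)+\tilde O(k^{-1/2}).$$

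In the first version $v-\gamma^2=0$, and in the second $v-\gamma^2=\kappa+2-\gamma^2$. In both, the right side is $\tilde O(k^{-1/2})$. For $\varepsilon$ below a threshold that does not depend on $P$, the term $1/T$ in (23) dominates every error. The coverage is then at least $1-\delta$. ∎

### Proof of Theorem 5

If $\sigma$ lies in a compact subset of $(0,\infty)$, then (2) bounds $\kappa$. Bad pilots and switches to **S** have negligible probability, and their expected cost is polynomial in $1/\varepsilon$. On good pilots, (22) at $y=0$ gives $\mathbb EN=n+c+\tilde O(h)$. By (21), the expansion holds with

$$J_\varepsilon(P)=\mathbb E\big[\mathbb EZ^2/(\Omega\tilde\sigma)^2;\ \text{Stage 1 is passed}\big].$$

This does not involve $b$, and it is bounded by (25).

Let $P$ be non-arithmetic. Then $1-\mathbb E\cos\omega(X-\mu)$ is bounded away from $0$ on each compact subset of $(0,\infty)$. By (25), $\Omega$ is bounded away from $0$ on good pilots. The definition of $\Omega$ now shows that $\Omega\to\infty$ uniformly on good pilots. Hence $J_\varepsilon(P)\to0$. ∎

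### Proof of Theorem 6

*Necessity.* Almost every member of $\mathscr P$ is non-arithmetic, and the excess is bounded above on $\mathscr P$. By Fatou's lemma, $\limsup\int e_\varepsilon\psi^2ds\le\int R\psi^2ds$. Theorems 1 and 2 then give (7) for weights.

For a general $\psi$, replace it by $|\psi|$. Approximate this in $H^1$ by a smooth function that is positive inside $I$ and zero at the ends. Multiplying by sixth powers of cutoffs near the ends gives weights that converge to that function in $H^1$. So (7) holds for $\psi$.

*Sufficiency.* Fix $\eta>0$. Put $W=R-R_0+\eta$ in (a), and $W=R-R_0-\Pi+\eta$ in (b) and (c). Let $\mathscr C=\mathscr P$ in (a) and (b), and $\mathscr C=\{P\in\mathscr B:\sigma\ge\eta\}$ in (c). It suffices to find a tuning function with

$$b^2+2\dot b\le W+2\eta\quad\text{on }\mathscr C.\tag{24}$$

Theorems 4 and 5 then give attainability if we let $\eta\to0$ slowly enough with $\varepsilon$.

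Along an exponential family, a nonzero solution of $4\ddot\psi=W\psi$ has at most one zero. Otherwise, integrating by parts between two zeros would contradict the hypothesis. Away from its zero, $b=2\dot\psi/\psi$ solves the Riccati equation $b^2+2\dot b=W$.

**a), b):** Take one solution vanishing at each end of $I$, both positive inside $I$. Their sum is positive on all of $I$, so it gives a Riccati solution in $C^1(I)$. Approximating this in $C^1(I)$ by a smooth compactly supported function of the mean gives (24).

**c):** Here the solutions on different families must be joined continuously. Let $P\in\mathscr B$ be nondegenerate and let $a\ne0$. Take the solution $\psi$ along $(P^\theta)_{\theta\in\mathbb R}$ that vanishes at $\theta=a$, and let $b_a(P)$ be the value of $2\dot\psi/\psi$ at $\theta=0$. By continuous dependence for linear differential equations, $b_a(P)$ is jointly continuous in $(a,P)$.

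For fixed $a$, the function $\theta\mapsto b_{a-\theta}(P^\theta)$ solves the Riccati equation. It tends to $+\infty$ as $\theta\downarrow a$ and to $-\infty$ as $\theta\uparrow a$. Riccati solutions cannot cross, so

$$b_1\le b_a\le b_{-1}\qquad\text{for all }a\le-1.$$

Define $b=L^{-1}\int_{-L-1}^{-1}b_a\,da$. Then

$$b(P^\theta)=\frac1L\int_{\theta-L-1}^{\theta-1}b_{a-\theta}(P^\theta)\,da.$$

Differentiating at $\theta=0$ shows that $\dot b$ is continuous. With Jensen's inequality, it gives

$$2\dot b=W-\frac1L\int_{-L-1}^{-1}b_a^2\,da+\frac{2(b_{-1}-b_{-L-1})}{L\sigma}\ \le\ W-b^2+\frac{2(b_{-1}-b_1)}{L\sigma}.$$

For large $L$, the last term is at most $\eta$ on the compact set $\mathscr C$.

It remains to approximate $b$ and $\dot b$ uniformly on $\mathscr C$ by a tuning function and its derivative. We do this in three steps.

1. Replace $b$ by $h^{-1}\int_0^hb(P^\theta)\,d\theta$ with $h$ small. The derivative of this average is $(b(P^h)-b(P))/(h\sigma)$. Both converge uniformly as $h\to0$.
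2. With $h$ fixed, replace the $b$ inside the integral by a polynomial in the moments. By the Stone–Weierstrass theorem, it can be chosen uniformly close to $b$ on the compact set $\{P^\theta:P\in\mathscr C,\ 0\le\theta\le h\}$. The formula in step 1 shows that the derivative is also close.
3. In the moments $\mathbb E[X^le^{\theta X}]/\mathbb E[e^{\theta X}]$ of $P^\theta$, replace the exponential by a Taylor polynomial of high degree. The derivative of $\mathbb Eg(X)$ is $\operatorname{Cov}(g(X),X)/\sigma$, which is continuous in the uniform norm of $g$. So again both the value and the derivative change little.

The result is a function of finitely many moments, smooth near the compact set of moment vectors of $\mathscr B$. After a cutoff it is a tuning function, and it satisfies (24). ∎

## 8 DEFINITIONS OF $Z$, $\Omega$ AND S

The variable $Z$ is independent of everything else and has density proportional to $(\sin(x/6)/x)^6$. It is symmetric and has a finite fourth moment. Its characteristic function vanishes outside $(-1,1)$.

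From the pilot, compute

$$\tilde C(\omega)=\frac1k\sum_{i\le k}\{1-\cos\omega(X_i-\tilde\mu)\}.$$

The bandwidth $\Omega$ is the largest number in $[0,T]$ such that $\tilde C(\omega)\ge\omega^2T^{-3}$ for all $\omega\in[0,\Omega]$. Since $1-\cos x\ge x^2/2-x^4/24$, any pilot that passes Stage 1 satisfies, for $T\ge4$,

$$\Omega^2\tilde\sigma^2\ge\frac1{\tilde\kappa+3}.\tag{25}$$

Algorithm **S** uses only fresh samples. It first computes the unbiased sample variance $s_0^2$ from $k_0$ samples. By (2) and Chebyshev's inequality, we can choose $k_0=k_0(M,\delta)$ so that $1+\sigma^2\le2(1+s_0^2)$ with probability at least $1-\delta/4$. It then centers its interval at the mean of $\lceil8(1+s_0^2)/(\delta r^2)\rceil$ further samples. A second use of Chebyshev's inequality bounds its total error probability by $\delta/2$. For $\varepsilon\le1$, its expected sample size is $O((1+\sigma^2)/\varepsilon^2)$.
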